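\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Convergence of cyclic coordinatewise $\ell_1$ minimization:\\ a short proof by sign patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many estimators in high-dimensional statistics minimize a strictly convex function of a linear image of the parameter, plus an $\ell_1$ penalty on some of the coordinates. Such an objective may have many minimizers. Khare and Rajaratnam showed that the iterates of cyclic coordinatewise minimization nevertheless converge to one of them. Their proof, like the shorter ones available from the theory of error bounds, describes the set of minimizers as a polyhedron and controls the distance to it by Hoffman's inequality. We give a short, self-contained proof that takes neither step. Each iterate is compared with the later iterates that have the same signs, and the estimate needed for convergence then follows from elementary linear algebra and completing a square. The proof covers the theorem in full and yields a geometric rate. The companion theorem for objectives with logarithmic terms is obtained as a special case, and the applications to covariance estimation and logistic regression follow in a few lines.
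\end{abstract}

\section{Introduction}

\noindent
Fix an $m \times n$ matrix $E$ whose columns are all non-zero, an index set $S \subseteq \{1, \ldots, n\}$ and a number $\lambda > 0$. Let $g: \R^m \to \R \cup \{\infty\}$ be a convex function, smooth and positively curved in the sense made precise in Section \ref{sec:summary}. On the set
$$
\mathcal{X} = \{\bx \in \R^n : x_i \geq 0 \mbox{ whenever } i \in S^c\}
$$
we wish to minimize either of the functions
\begin{align}
f_1(\bx) &= g(E\bx) + \lambda \sum_{i \in S} |x_i|, \label{f1}\\
f_2(\bx) &= \|E\bx\|^2 - \sum_{i \in S^c} \log x_i + \lambda \sum_{i \in S} |x_i|. \label{f2}
\end{align}
Here $\|\cdot\|$ is the Euclidean norm and $-\log 0 = \infty$. The lasso and $\ell_1$-penalized logistic regression have the form (\ref{f1}), and the CONCORD estimator \cite{KOR} has the form (\ref{f2}). A standard method for these problems is cyclic coordinatewise minimization (CCM), which minimizes exactly over $x_1, \ldots, x_n$ in turn and then repeats. Three features make convergence of its iterates delicate.
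\begin{enumerate}
\item The matrix $E$ may have a kernel, so the minimizer need not be unique.
\item The level sets of $f_1$, and even its set of minimizers, may be unbounded.
\item Because of the penalty and the constraints, the first-order conditions change form whenever a coordinate reaches or leaves zero.
\end{enumerate}

Tseng \cite{Tseng} gave general conditions under which the limit points of CCM are stationary. Convergence of the whole sequence was proved by Luo and Tseng \cite{LT92} for $g(E\bx) + \mathbf{b}^T \bx$ on a box, and by Khare and Rajaratnam \cite{KR}, who extended that method, for $f_1$ and $f_2$. The proof in \cite{KR} combines Hoffman's bound for linear inequalities \cite{Hoffman} with estimates for powers of Gauss--Seidel matrices and a combinatorial induction on the sizes of the coordinates. It is carried out separately for the two objectives.

A shorter route is provided by error bounds, in the manner of Luo and Tseng \cite{LT93}. Hua and Yamashita \cite{HY} obtained a geometric rate in this way for inexact coordinate descent with a weighted $\ell_1$ penalty and box constraints. Kadkhodaie, Sanjabi and Luo \cite{KSL} did so for block coordinate descent on lasso-type problems; see also Wang and Lin \cite{WL}. The method has since been streamlined through quadratic growth and {\L}ojasiewicz inequalities \cite{BNPS, DL, KNS, LP}, and Gladin and Ibodova \cite{GI} give a compact recent version for quadratics on a box.

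The simplest proof that we know how to draw from this literature has two parts. The routine part shows that a cycle lowers the objective by a multiple of the squared step, and ends at a point with a subgradient bounded by a multiple of the step (the two conditions isolated in \cite{ABS}). The substantial part bounds the objective gap by a multiple of the squared norm of that subgradient. For this one shows that $E\bx$ is constant on the set of minimizers, writes that set as a system of linear inequalities, applies Hoffman's theorem to obtain quadratic growth, and converts quadratic growth into the desired bound; see, for example, \cite[Theorem 5 and Section 3.2.1]{BNPS}.

In this paper we keep the routine part and replace the whole substantial part, Hoffman's theorem included, by one short argument (Lemma \ref{lem:signs}). We compare an iterate with later iterates having the same signs, instead of with a nearest minimizer. No linear inequalities have to be solved, and all we need to know about the set of minimizers is that it is non-empty. The contribution is this proof; neither convergence nor the geometric rate is claimed as new.

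The argument has several antecedents. Iterations are sorted into finitely many classes in \cite{LT92} and \cite[Lemma 3.8]{KR}, where Hoffman's bound is then applied to each class. Treating finitely many pieces separately, and discarding those that cannot matter, is familiar from Robinson \cite{Robinson} and from \cite[Theorem 3.1]{LP}. Our estimate within one class is a form of the Polyak--{\L}ojasiewicz inequality for a smooth strongly convex function of a linear map \cite{KNS}.

Section \ref{sec:summary} states the assumptions, the algorithm and the two theorems. Section \ref{sec:f1} proves the theorem for $f_1$, and Section \ref{sec:f2} deduces the one for $f_2$. Section \ref{sec:applications} recovers the two statistical applications of \cite{KR}.

\section{Summary of main results} \label{sec:summary}

\noindent
Write $C_g$ for the interior of the set on which the convex function $g$ is finite. For $f_1$ we work under the hypotheses of \cite{KR}.
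\begin{itemize}
\item (A1) $C_g \neq \emptyset$.
\item (A2) On $C_g$, the function $g$ is strictly convex and of class $C^2$.
\item (A3) Either $g(\bt) \to \infty$ whenever $\bt$ tends to a boundary point of $C_g$, or else $C_g = \R^m$, $g \geq 0$ and $|S| = n$.
\item (A4) $\nabla^2 g(\bt)$ is positive definite for each $\bt \in C_g$.
\item (A5) $f_1$ attains its minimum over $\mathcal{X}$.
\end{itemize}
Since $\R^m$ has no boundary points, the second alternative in (A3) is covered by the first. We state the algorithm without a stopping rule, as the theorems concern the infinite sequence of iterates.

\medskip

\noindent
\textbf{Algorithm 1} (CCM for $f_j$, $j = 1, 2$). Choose $\bx^0 \in \mathcal{X}$ with $f_j(\bx^0) < \infty$. For $r = 1, 2, \ldots$, perform the following cycle.
\begin{enumerate}
\item Put $\bx^{r,0} = \bx^{r-1}$.
\item For $i = 1, \ldots, n$ in turn, put
\begin{equation} \label{update}
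\bx^{r,i} = \argmin \{ f_j(\bx) : \bx \in \mathcal{X}, \ x_k = x_k^{r,i-1} \mbox{ for all } k \neq i \}.
\end{equation}
\item Put $\bx^r = \bx^{r,n}$.
\end{enumerate}

\noindent
Existence and uniqueness of the minimizer in (\ref{update}) are checked after Lemma \ref{lem:compact}. The main result is \cite[Theorem 2.1]{KR}, together with a rate.

\begin{thm} \label{thm1}
Under (A1)--(A5), the iterates of Algorithm 1 for $f_1$ converge to a minimizer $\bx^*$ of $f_1$ over $\mathcal{X}$. Moreover, $\|\bx^r - \bx^*\| = O(\rho^r)$ for some $\rho \in (0,1)$.
\end{thm}

\noindent
The proof has three steps. We first confine $E\bx^{r,i}$ to a compact set, on which the curvature of $g$ is bounded above and below. We then record the standard estimates for one cycle. Finally we group the iterates by their signs and show that, eventually, each cycle achieves a fixed fraction of all the decrease that remains. The step lengths are then dominated by a geometric series.

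For $f_2$, the hypothesis in \cite{KR} is the following.
\begin{itemize}
\item (A5)* For each $\xi \in \R$ there is $\xi^* > 0$ such that, on $\{\bx \in \mathcal{X} : f_2(\bx) \leq \xi\}$, we have $|x_i| \leq \xi^*$ for $i \in S$ and $1/\xi^* \leq x_i \leq \xi^*$ for $i \in S^c$.
\end{itemize}
As $f_2$ is continuous on such a compact box, (A5)* implies that its minimum is attained. Hence the next result contains \cite[Theorem 2.2]{KR}.

\begin{thm} \label{thm2}
If $f_2$ attains its minimum over $\mathcal{X}$, then the iterates of Algorithm 1 for $f_2$ converge to a minimizer, at a geometric rate.
\end{thm}

\section{Convergence analysis for $f_1$} \label{sec:f1}

\noindent
We absorb the constraints into the penalty. For $i \in S$ let $p_i(u) = \lambda |u|$. For $i \in S^c$ let $p_i(u) = 0$ if $u \geq 0$ and $p_i(u) = \infty$ otherwise. Put
$$
P(\bx) = \sum_{i=1}^n p_i(x_i), \qquad f(\bx) = g(E\bx) + P(\bx), \qquad \mathcal{L} = \{\bx : f(\bx) \leq f(\bx^0)\}.
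$$
Thus $f = f_1$ on $\mathcal{X}$ and $f = \infty$ elsewhere. By (A5) we may fix a minimizer $\bar{\bx}$ of $f$.

A convex function is bounded above on a segment if it is finite at both ends, so (A3) forces $g = \infty$ outside $C_g$. Hence $g$ is continuous as a map into $(-\infty, \infty]$, the function $f$ is lower semicontinuous, and $\bd(\bx) = E^T \nabla g(E\bx)$ is defined for all $\bx \in \mathcal{L}$.

We shall use the usual first-order condition twice. If $\bx$ minimizes $\varphi + \psi$, where $\varphi$ is differentiable at $\bx$ and $\psi$ is convex and finite at $\bx$, then
\begin{equation} \label{foc}
\psi(\by) \geq \psi(\bx) - \nabla \varphi(\bx)^T (\by - \bx) \quad \mbox{for all } \by.
\end{equation}
(Compare $\bx$ with $\bx + h(\by - \bx)$, divide by $h$ and let $h \downarrow 0$.) The first lemma supplies the compactness we need.

\begin{lemma} \label{lem:compact}
The image $E\mathcal{L}$ lies in a compact convex subset $K$ of $C_g$.
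\end{lemma}

\begin{proof}
Let $\bar{\bt} = E\bar{\bx}$ and $D(\bt) = g(\bt) - g(\bar{\bt}) - \nabla g(\bar{\bt})^T (\bt - \bar{\bt})$. Condition (\ref{foc}) at $\bar{\bx}$, with $\psi = P$, gives $D(E\bx) \leq f(\bx) - f(\bar{\bx})$. So $E\mathcal{L}$ lies in
$$
K = \{\bt : D(\bt) \leq f(\bx^0) - f(\bar{\bx})\},
$$
which is closed, convex and contained in $C_g$. By strict convexity, $D$ has a positive minimum $\eta$ on a small sphere $\|\bt - \bar{\bt}\| = \epsilon$ in $C_g$. Since $D$ is convex and $D(\bar{\bt}) = 0$, we have $D(\bt) \geq \eta \|\bt - \bar{\bt}\| / \epsilon$ outside that sphere. Hence $K$ is bounded.
\end{proof}

\noindent
As no column of $E$ vanishes, a coordinate line through a point of $\mathcal{L}$ meets $\mathcal{L}$ in a compact interval, on which $f$ is strictly convex and lower semicontinuous. So (\ref{update}) has a unique solution, and every $\bx^{r,i}$ lies in $\mathcal{L}$. Also, by (A2) and (A4), the eigenvalues of $\nabla^2 g$ on $K$ lie between two positive constants. Taylor's theorem therefore gives $\sigma, L > 0$ such that, for all $\bx, \by \in \mathcal{L}$,
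\begin{gather}
g(E\by) \geq g(E\bx) + \bd(\bx)^T (\by - \bx) + \sigma \|E(\by - \bx)\|^2, \label{strong}\\
\|\bd(\by) - \bd(\bx)\| \leq L \|\by - \bx\|. \label{lip}
\end{gather}

For $r \geq 1$ define
$$
\delta_r = \|\bx^r - \bx^{r-1}\|, \qquad s_i^r = -d_i(\bx^{r,i}), \qquad \bv^r = \bd(\bx^r) + \bs^r.
$$
Since $\bx^{r,i} = (x_1^r, \ldots, x_i^r, x_{i+1}^{r-1}, \ldots, x_n^{r-1})$, condition (\ref{foc}) for the one-dimensional problem (\ref{update}) reads
\begin{equation} \label{slope}
p_i(u) \geq p_i(x_i^r) + s_i^r (u - x_i^r) \quad \mbox{for all } u \in \R.
\end{equation}
The next lemma collects the standard estimates for one cycle (compare \cite{ABS, LT93}). Let $E_{\cdot i}$ be the $i$th column of $E$, and put $c = \sigma \min_i \|E_{\cdot i}\|^2 > 0$.

\begin{lemma} \label{lem:cycle}
For every $r \geq 1$ and $\by \in \mathcal{L}$,
\begin{enumerate}[(a)]
\item $f(\bx^{r-1}) - f(\bx^r) \geq c\, \delta_r^2$,
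\item $\|\bv^r\|^2 \leq n L^2 \delta_r^2$,
\item $f(\by) \geq f(\bx^r) + (\bv^r)^T (\by - \bx^r) + \sigma \|E(\by - \bx^r)\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Add (\ref{strong}), with $\bx = \bx^{r,i}$ and $\by = \bx^{r,i-1}$, to (\ref{slope}) with $u = x_i^{r-1}$. The linear terms cancel, leaving $f(\bx^{r,i-1}) - f(\bx^{r,i}) \geq c\, (x_i^r - x_i^{r-1})^2$. Now sum over $i$.

(b) By (\ref{lip}), $|v_i^r| = |d_i(\bx^r) - d_i(\bx^{r,i})| \leq L \|\bx^r - \bx^{r,i}\| \leq L \delta_r$ for each $i$.

(c) Sum (\ref{slope}) over $i$ with $u = y_i$, and add (\ref{strong}) with $\bx = \bx^r$.
\end{proof}

\noindent
The values $f(\bx^r)$ decrease to a limit $f^\infty \geq f(\bar{\bx})$. Hence $\delta_r \to 0$ by (a), and $\bv^r \to \mathbf{0}$ by (b). We now come to the step that takes the place of an error bound.

\begin{lemma} \label{lem:signs}
There is $\kappa > 0$ such that $f(\bx^r) - f^\infty \leq \kappa \|\bv^r\|^2$ for all large $r$.
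\end{lemma}

\begin{proof}
Sort the indices $r \geq 1$ into classes according to the vector $\sign(\bx^r) \in \{-1, 0, 1\}^n$. There are finitely many classes, so it suffices to find a constant for each infinite class $\mathcal{R}$. Let $J$ be the common support of the vectors $\bx^r$, $r \in \mathcal{R}$. If $J$ is empty, these vectors coincide and $f(\bx^r) = f^\infty$ on $\mathcal{R}$. Otherwise let $A$ consist of the columns of $E$ indexed by $J$, and let $B$ be the Moore--Penrose inverse of $A^T$.

For $i \in J$ and $r \in \mathcal{R}$, the function $p_i$ is differentiable at $x_i^r$, so (\ref{slope}) gives $s_i^r = p_i'(x_i^r)$. This is $\lambda \sign(x_i^r)$ if $i \in S$ and $0$ if $i \in S^c$, and so it is constant on $\mathcal{R}$. Therefore
$$
\bv_J^r - \bv_J^k = A^T \big( \nabla g(E\bx^r) - \nabla g(E\bx^k) \big) \quad \mbox{for all } r, k \in \mathcal{R}.
$$
Fix $r \in \mathcal{R}$ and let $k \to \infty$ in $\mathcal{R}$. Since $\bv^k \to \mathbf{0}$ and linear subspaces are closed, $\bv_J^r$ lies in the range of $A^T$. Thus $\bv_J^r = A^T \bw$ with $\bw = B \bv_J^r$.

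Now take any $k \in \mathcal{R}$ and put $\bu = E(\bx^k - \bx^r)$. Since $\bx^k - \bx^r$ vanishes outside $J$, we have $(\bv^r)^T (\bx^k - \bx^r) = \bw^T \bu$. By Lemma \ref{lem:cycle}(c) and completing the square,
$$
f(\bx^r) - f(\bx^k) \leq -\bw^T \bu - \sigma \|\bu\|^2 \leq \frac{\|\bw\|^2}{4\sigma} \leq \frac{\|B\|^2}{4\sigma} \|\bv^r\|^2,
$$
where $\|B\|$ is the operator norm. Letting $k \to \infty$ in $\mathcal{R}$ once more gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Put $\Delta_r = f(\bx^r) - f^\infty \geq 0$ and $M = \kappa n L^2 / c$. By Lemma \ref{lem:signs} and Lemma \ref{lem:cycle}(a),(b), for all large $r$,
$$
\Delta_r \leq \kappa n L^2 \delta_r^2 \leq M (\Delta_{r-1} - \Delta_r).
$$
That is, $\Delta_r \leq \rho^2 \Delta_{r-1}$ with $\rho = \sqrt{M/(1+M)} < 1$. Hence $\delta_r \leq \sqrt{\Delta_{r-1}/c} = O(\rho^r)$. Summing the steps shows that $\bx^r$ has a limit $\bx^*$, with $\|\bx^r - \bx^*\| = O(\rho^r)$.

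Finally, Lemma \ref{lem:cycle}(c) gives $f(\bar{\bx}) \geq f(\bx^r) + (\bv^r)^T (\bar{\bx} - \bx^r)$, and the right side tends to $f^\infty$. By lower semicontinuity, $f(\bx^*) \leq f^\infty \leq f(\bar{\bx})$. So $\bx^*$ belongs to $\mathcal{X}$ and minimizes $f_1$ there.
\end{proof}

\begin{remark}
The proof does not require the signs to settle down, since any number of classes may be infinite. It discards the finite classes without estimating their size, and so does not say when the contraction by $\rho^2$ begins. Explicit rates valid from the first cycle are obtained for related problems, by means of error bounds, in \cite{GI, WL}.
\end{remark}

\section{Convergence analysis for $f_2$} \label{sec:f2}

\noindent
No second analysis is needed, because the logarithms can be made part of $g$.

\begin{proof}[Proof of Theorem \ref{thm2}]
Define the matrix $\tilde{E}$ by $\tilde{E}\bx = (E\bx, \bx_{S^c})$; it has no zero column. For $\bt \in \R^m$ and $\bu = (u_i)_{i \in S^c}$, put
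$$
\tilde{g}(\bt, \bu) = \|\bt\|^2 - \sum_{i \in S^c} \log u_i
$$
if every $u_i$ is positive, and $\tilde{g}(\bt, \bu) = \infty$ otherwise. On its open convex domain, $\tilde{g}$ is smooth and its Hessian is diagonal with positive entries. It tends to infinity at each boundary point of that domain. So $\tilde{g}$ satisfies (A1)--(A4). Since $f_2(\bx) = \tilde{g}(\tilde{E}\bx) + \lambda \sum_{i \in S} |x_i|$, and (A5) holds by hypothesis, Theorem \ref{thm1} applies.
\end{proof}

\section{Applications} \label{sec:applications}

\noindent
We close by deriving \cite[Theorems 5.1 and 5.2]{KR}, each with a geometric rate.

\subsection{Convergence of the CONCORD algorithm}

\noindent
Let $\hat{\Sigma}$ be a $p \times p$ sample covariance matrix. The CONCORD algorithm \cite{KOR} applies CCM to
$$
Q_{con}(\Omega) = -\sum_{i=1}^p \log \omega_{ii} + \frac{1}{2} \operatorname{tr} (\Omega \hat{\Sigma} \Omega) + \lambda \sum_{i < j} |\omega_{ij}|,
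$$
where $\Omega = (\omega_{ij})$ ranges over the symmetric matrices with positive diagonal.

\begin{thm}
If $\hat{\Sigma}_{ii} > 0$ for all $i$, then the CONCORD iterates converge geometrically to a minimizer of $Q_{con}$.
\end{thm}

\begin{proof}
List the entries $\omega_{ij}$, $i \leq j$, in the order in which they are updated, to form a vector $\bx$. Let $S$ index the off-diagonal entries, and let $E\bx$ list the entries of $\hat{\Sigma}^{1/2} \Omega / \sqrt{2}$. Then $Q_{con}$ has the form (\ref{f2}). The column of $E$ belonging to $\omega_{ij}$ has squared norm at least $\hat{\Sigma}_{ii}/2 > 0$.

The seminorm $\|E\bx\| + \lambda \sum_{i \in S} |x_i|$ vanishes only if $\Omega$ is diagonal and $\sum_i \hat{\Sigma}_{ii} \omega_{ii}^2 = 0$, that is, only if $\bx = \mathbf{0}$. It is therefore at least $a \sum_i |x_i|$ for some $a > 0$. Using $\|E\bx\|^2 \geq \|E\bx\| - 1$, we get
$$
Q_{con}(\Omega) \geq -1 + \sum_{i \in S} a |x_i| + \sum_{i \in S^c} (a x_i - \log x_i).
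$$
Each summand is bounded below and has compact level sets, in $\R$ for $i \in S$ and in $(0, \infty)$ for $i \in S^c$. This gives (A5)*, and Theorem \ref{thm2} applies.
\end{proof}

\subsection{Convergence for $\ell_1$-penalized logistic regression}

\noindent
Given an $N \times p$ design matrix $X$ and labels $y_1, \ldots, y_N \in \{-1, 1\}$, sparse logistic regression \cite{SK} minimizes
$$
Q_{logit}(\boldsymbol{\beta}) = g(X \boldsymbol{\beta}) + \lambda \sum_{j=1}^p |\beta_j|, \qquad g(\bt) = \sum_{i=1}^N \log (1 + e^{-y_i t_i}).
$$

\begin{thm}
If every column of $X$ is non-zero, then the CCM iterates converge geometrically to a minimizer of $Q_{logit}$.
\end{thm}

\begin{proof}
The function $g$ is smooth and non-negative on $\R^N$, and its Hessian is diagonal with positive entries. This gives (A1)--(A4). Since $Q_{logit}$ is continuous and at least $\lambda \sum_j |\beta_j|$, it attains its minimum, and Theorem \ref{thm1} applies.
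\end{proof}

\begin{thebibliography}{99}

\bibitem{ABS}
Attouch, H., Bolte, J. and Svaiter, B.F. (2013). Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss--Seidel methods, {\it Math. Program.} {\bf 137}, 91--129.

\bibitem{BNPS}
Bolte, J., Nguyen, T.P., Peypouquet, J. and Suter, B.W. (2017). From error bounds to the complexity of first-order descent methods for convex functions, {\it Math. Program.} {\bf 165}, 471--507.

\bibitem{DL}
Drusvyatskiy, D. and Lewis, A.S. (2018). Error bounds, quadratic growth, and linear convergence of proximal methods, {\it Math. Oper. Res.} {\bf 43}, 919--948.

\bibitem{GI}
Gladin, E. and Ibodova, E. (2026). Boundary geometry and global rates of cyclic coordinate descent for SVM duals, arXiv:2609.39240.

\bibitem{Hoffman}
Hoffman, A.J. (1952). On approximate solutions of systems of linear inequalities, {\it J. Res. Nat. Bur. Standards} {\bf 49}, 263--265.

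\bibitem{HY}
Hua, X. and Yamashita, N. (2012). An inexact coordinate descent method for the weighted $\ell_1$-regularized convex optimization problem, Technical Report 2012-007, Department of Applied Mathematics and Physics, Kyoto University.

\bibitem{KSL}
Kadkhodaie, M., Sanjabi, M. and Luo, Z.-Q. (2014). On the linear convergence of the approximate proximal splitting method for non-smooth convex optimization, arXiv:1404.5350.

\bibitem{KNS}
Karimi, H., Nutini, J. and Schmidt, M. (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition, arXiv:1608.04636.

\bibitem{KOR}
Khare, K., Oh, S. and Rajaratnam, B. (2015). A convex pseudolikelihood framework for high dimensional partial correlation estimation with convergence guarantees, {\it J. Royal Statist. Soc. B} {\bf 77}, 803--825.

\bibitem{KR}
Khare, K. and Rajaratnam, B. (2014). Convergence of cyclic coordinatewise $\ell_1$ minimization, arXiv:1404.5100.

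\bibitem{LP}
Li, G. and Pong, T.K. (2018). Calculus of the exponent of Kurdyka--{\L}ojasiewicz inequality and its applications to linear convergence of first-order methods, {\it Found. Comput. Math.} {\bf 18}, 1199--1232.

\bibitem{LT92}
Luo, Z.-Q. and Tseng, P. (1992). On the convergence of the coordinate descent method for convex differentiable minimization, {\it J. Optim. Theory Appl.} {\bf 72}, 7--35.

\bibitem{LT93}
Luo, Z.-Q. and Tseng, P. (1993). Error bounds and convergence analysis of feasible descent methods: a general approach, {\it Ann. Oper. Res.} {\bf 46}, 157--178.

\bibitem{Robinson}
Robinson, S.M. (1981). Some continuity properties of polyhedral multifunctions, {\it Math. Program. Study} {\bf 14}, 206--214.

\bibitem{SK}
Shevade, S.K. and Keerthi, S.S. (2003). A simple and efficient algorithm for gene selection using sparse logistic regression, {\it Bioinformatics} {\bf 19}, 2246--2253.

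\bibitem{Tseng}
Tseng, P. (2001). Convergence of a block coordinate descent method for nondifferentiable minimization, {\it J. Optim. Theory Appl.} {\bf 109}, 475--494.

\bibitem{WL}
Wang, P.-W. and Lin, C.-J. (2014). Iteration complexity of feasible descent methods for convex optimization, {\it J. Mach. Learn. Res.} {\bf 15}, 1523--1548.

\end{thebibliography}
\end{document}
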